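# Learning the Shape of a Room from Timing Information: Smooth Domains Are Determined in Dimensions Two and Three, but Not in Sixteen

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent performs reflected Brownian motion in an unknown bounded connected domain with smooth boundary. It records only how many ticks of a clock pass between successive bumps into the wall. We prove that, in dimensions two and three, one infinite record almost surely determines the domain up to congruence. The law of the record also determines the starting point, up to a symmetry of the domain. No convexity, genericity or topological assumption is needed. In higher dimensions the same conclusions hold for an open dense set of smooth domains. They fail in every dimension $d\ge16$, where we construct non-congruent strictly convex domains with identical timing statistics. The results concern identifiability and do not provide convergence rates.

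## 1 INTRODUCTION

How much of its environment can an agent learn with a clock? Bacon *et al.* [2015] proposed describing the state of an agent by the durations of its options, with very simple robots as a motivating application. They showed that durations admit a predictive state representation, which can be learned consistently. They called a set of options *rich* if durations identify the state, and argued that options which end at walls should help with localization. Their analysis does not say when richness holds, or how much of the environment a duration model retains.

We answer both questions for an agent with almost no capabilities. It has one option: wander until you bump into something. It cannot steer, has no compass or odometer, and does not know which wall it has touched. Its entire experience is a sequence of integers.

Related problems have been studied with other kinds of data. Erickson *et al.* [2008] localize a robot with a clock and a contact sensor in a known map. Kratz and Langford [2026] recover a starting point from Brownian exit times in particular planar domains. Benjamini *et al.* [2006] extract spectral information about a graph from return times. Gross [2020] reconstructs sceneries observed along a Brownian path on a known torus.

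Our problem is also a relative of the question of Kac [1966], whether the spectrum of a domain determines its shape. In general it does not [Gordon *et al.*, 1992]. Shape is determined if measurements at labelled boundary points are added [Belishev and Kurylev, 1992], or if the heat semigroups are related by an order isomorphism [Arendt, 2002]. Durations supply neither labels nor an order isomorphism.

The closest result we know is due to Belishev [2013]. He recovers a generic class of manifolds from the unitary equivalence class of the minimal Laplacian. For Euclidean domains observed through durations, we find that the need for genericity depends on the dimension.

We first turn equality of two duration models into an operator that intertwines both the Dirichlet and the Neumann Laplacians. In dimensions two and three, we show that such an operator forces any two smooth domains to be congruent. The same argument applies to generic smooth domains in every dimension, and in all these cases it proves richness up to symmetry. Finally, we use Clifford systems to construct indistinguishable domains in dimensions sixteen and higher.

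## 2 PRELIMINARIES AND NOTATION

### 2.1 Domains and Their Boundaries

A *domain* is a bounded connected open set $D\subset\mathbb R^d$, $d\ge2$, whose boundary $\Gamma$ is a $C^\infty$ hypersurface with $D$ locally on one side. The boundary may be disconnected. Primes denote objects attached to a second domain $D'\subset\mathbb R^d$. Rigid motions include reflections.

Let $\nu$ be the outward unit normal, $S=d\nu$ the shape operator, and $H=\operatorname{tr}S$. Gradients of functions on $\Gamma$ are tangential. We use two classical theorems.

- **Bonnet's uniqueness theorem.** An isometry between connected hypersurfaces that preserves their shape operators is the restriction of a rigid motion carrying normals to normals.
- **Alexandrov's theorem** [Alexandrov, 1962]. A compact connected embedded hypersurface with constant $H$ is a round sphere.

We write $W^s$ for the $L^2$ Sobolev spaces. The trace map identifies $W^1(D)/W^1_0(D)$ with $W^{1/2}(\Gamma)$.

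### 2.2 Reflected Brownian Motion

Let $\Delta_{\rm Dir}$ and $\Delta_{\rm Neu}$ be the Dirichlet and Neumann Laplacians of $D$. Their form domains are $W_0^1(D)$ and $W^1(D)$.

Reflected Brownian motion $X_t$ has transition semigroup $e^{t\Delta_{\rm Neu}}$. This semigroup is Feller and has a continuous positive density. Its stationary distribution is uniform. Killing the process at $\Gamma$ gives the semigroup $e^{t\Delta_{\rm Dir}}$.

## 3 THE DURATION MODEL OF A BUMP SENSOR

The clock has a fixed known tick length, which we scale to one. At tick $j$, the agent receives $\perp$ if it touched $\Gamma$ during $[j-1,j]$, and $\sharp$ otherwise. Its option terminates and restarts at each $\perp$. The symbols and the integer durations therefore carry the same information.

The transition operators of this option duration model are
$$
A_\sharp=e^{\Delta_{\rm Dir}},\qquad A_\perp=e^{\Delta_{\rm Neu}}-e^{\Delta_{\rm Dir}} .
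$$
For a word $w=w_1\cdots w_m$, put $A_w=A_{w_1}\cdots A_{w_m}$. The probabilities of $w$ from a point $x\in D$ and from a uniform start are
$$
p^D_x(w)=(A_w1)(x),\qquad f_D(w)=|D|^{-1}\langle 1,A_w1\rangle .
$$

The stationary process is ergodic, and $X_1$ has a density from every starting point. Hence the frequency of each word $w$ along one trajectory converges almost surely to $f_D(w)$, wherever the agent starts. One infinite record thus determines $f_D$.

In higher dimensions we use the following condition. Section 4.4 shows that it defines an open dense set of domains.

> **(G)** At some point of $\Gamma$, the $d-1$ functions $H$ and $\langle S^j\nabla H,\nabla H\rangle$, $0\le j\le d-3$, have linearly independent differentials.

**Theorem 1 (shape).** *Let $D,D'\subset\mathbb R^d$ be domains. Assume that $d\in\{2,3\}$ or that $D$ satisfies (G). If $f_D=f_{D'}$, then $D$ and $D'$ are congruent.*

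**Theorem 2 (location).** *Under the same assumptions, let $x\in D$ and $x'\in D'$. Then $p_x^D=p_{x'}^{D'}$ if and only if some rigid motion takes $D'$ to $D$ and $x'$ to $x$.*

**Theorem 3 (failure in high dimension).** *For every $d\ge16$, there are $\lfloor d/16\rfloor+1$ pairwise non-congruent strictly convex domains in $\mathbb R^d$, with real-analytic boundaries, that have the same function $f_D$. From a uniform start, even the exact contact set $\{t:X_t\in\Gamma\}$ has the same law in all of them.*

### 3.1 Representing Equal Models by an Intertwiner

An *intertwiner* is a bounded linear operator $T:L^2(D)\to L^2(D')$ such that
$$
T1=1,\qquad TA_\sharp=A'_\sharp T,\qquad TA_\perp=A'_\perp T .
$$

Both transition operators are self-adjoint. Writing $\bar v$ for the reversal of a word $v$, we get
$$
\langle A_v1,A_w1\rangle=|D|\,f_D(\bar vw).
$$
So the Hankel matrix of $f_D$ is a Gram matrix.

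Let $\mathcal C$ be the closed span of the functions $A_w1$. If $f_D=f_{D'}$, the assignment $A_w1\mapsto A'_w1$ extends to a multiple of an isometry on $\mathcal C$. Extending it by zero on the invariant subspace $\mathcal C^\perp$ gives an intertwiner.

From now on, $T$ is any intertwiner. By the spectral theorem, $T$ and $T^*$ intertwine the spectral projections of both Laplacians. They therefore act boundedly on $W^1$ and on $W_0^1$, and
$$
\int_{D'}\nabla Tu\cdot\nabla v=\int_D\nabla u\cdot\nabla T^*v
\qquad(u\in W^1(D),\ v\in W^1(D')). \tag{1}
$$
The function $T^*1$ lies in the kernel of $\Delta_{\rm Neu}$, so it is constant. Pairing with $1$ shows that it equals $|D'|/|D|$.

**Lemma 1.** *If an intertwiner exists and a rigid motion $g$ satisfies $gD'\subset\overline D$, then $gD'=D$.*

*Proof.* Let $\lambda_1$ denote the first Dirichlet eigenvalue. The ground state is positive, so $\|A_\sharp^m1\|^{1/m}\to e^{-\lambda_1(D)}$. Applying $T$ and $T^*$ shows that $\lambda_1(D)=\lambda_1(D')$.

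The open set $gD'$ lies in $D$. Its ground state, extended by zero, minimizes the Rayleigh quotient of $D$. It is therefore positive throughout $D$, which forces $gD'=D$. $\square$

### 3.2 Intertwiners on the Boundary

Since $T$ and $T^*$ preserve $W_0^1$, they induce bounded maps on traces,
$$
U:W^{1/2}(\Gamma)\to W^{1/2}(\Gamma'),\qquad U^\dagger:W^{1/2}(\Gamma')\to W^{1/2}(\Gamma).
$$
We show that $U$ respects local geometry. Reading boundary geometry from an expansion of the Dirichlet-to-Neumann map is a standard idea; see Lee and Uhlmann [1989].

Use coordinates $y-r\nu(y)$ near $\Gamma$, with $y\in\Gamma$. Put $J=\det(I-rS)$. The parallel hypersurface at distance $r$ has metric $(I-rS)^2$, and we denote its Laplacian by $\Delta_r$. Then
$$
J^{1/2}\Delta J^{-1/2}=\partial_r^2-L(r),\qquad
L(r)=-J^{1/2}\Delta_rJ^{-1/2}+J^{-1/2}\,\partial_r^2(J^{1/2}).
$$
The operator $L_j=\partial_r^jL(0)$ has order at most two, with second-order symbol $(j+1)!\,\langle S^j\xi,\xi\rangle$. In particular,
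$$
L_0=-\Delta_\Gamma+\tfrac14H^2-\tfrac12\operatorname{tr}S^2 .
$$

**Lemma 2.** *The map $U$ is continuous from $C^\infty(\Gamma)$ to $C^\infty(\Gamma')$, and $U^\dagger$ is its adjoint for surface measure. Moreover,*
$$
U(Hu)=H'\,Uu,\qquad UL_j=L_j'U\quad(j\ge0).
$$

*Proof.* For $\phi\in C^\infty(\Gamma)$, let $u_k$ solve $\Delta u_k=k^2u_k$ in $D$ with boundary values $\phi$. Put $\Lambda_k\phi=\partial_\nu u_k$. Define functions near $\Gamma$ by
$$
w_0=\phi,\qquad 2\partial_rw_{j+1}=\partial_r^2w_j-L(r)w_j,\qquad w_{j+1}|_{r=0}=0 .
$$
Let $\chi(r)$ be a cutoff equal to one near $r=0$. The function
$$
\chi\, J^{-1/2}e^{-kr}\sum_{j=0}^Nk^{-j}w_j
$$
has boundary values $\phi$ and satisfies the equation with an $L^2$ error $O(k^{-N})$. By the Dirichlet estimate, it differs from $u_k$ by $O(k^{-N})$ in $W^2(D)$.

Taking normal derivatives gives an asymptotic expansion in $L^2(\Gamma)$:
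$$
\Lambda_k\phi\sim k\phi-\tfrac12H\phi+\sum_{j\ge0}k^{-j-1}B_j\phi,
\qquad B_j\phi=-\partial_rw_{j+1}|_{r=0}.
$$
By induction on $j$, the quantity $-\partial_r^{m+1}w_{j+1}|_{r=0}$ equals $2^{-j-1}L_{j+m}\phi$ plus a universal noncommutative polynomial in $L_0,\dots,L_{j+m-1}$ applied to $\phi$. Thus $B_0=L_0/2$, and $B_j-2^{-j-1}L_j$ is a universal polynomial in the earlier $L_i$. Each $B_j$ is symmetric, because $\Lambda_k$ is.

Let $\psi\in C^\infty(\Gamma')$. Apply (1) and Green's formula to the extensions of $\phi$ and $\psi$. This gives
$$
\langle U\phi,\Lambda'_k\psi\rangle=\langle\Lambda_k\phi,U^\dagger\psi\rangle .
$$
The coefficient of $k$ shows that $U^\dagger$ is the adjoint of $U$. The other coefficients then give $UH=H'U$ and $UB_j=B_j'U$, in the sense of distributions.

In particular, $(L_0')^mU\phi=UL_0^m\phi\in L^2$ for every $m$. Elliptic regularity gives smoothness and continuity. The identities for $L_j$ now follow by induction. $\square$

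Call smooth real functions $f$ on $\Gamma$ and $f'$ on $\Gamma'$ *matched* if $U(fu)=f'\,Uu$ for all smooth $u$. By Lemma 2, $H$ is matched with $H'$. Matched functions have three further properties. Below, $F$ is a finite tuple of functions matched with a tuple $F'$.

**(M1)** If $f_1$ and $f_2$ are matched, then $\langle S^j\nabla f_1,\nabla f_2\rangle$ is matched with its primed counterpart. Indeed, multiplication by this function is a fixed nonzero multiple of $[[L_j,f_1],f_2]$.

**(M2)** For smooth $\psi$, the functions $\psi(F)$ and $\psi(F')$ are matched, by polynomial approximation. Since $U1=1$ and $U^\dagger1=|D'|/|D|$,
$$
\int_{\Gamma'}\psi(F')=\frac{|D'|}{|D|}\int_\Gamma\psi(F).
$$
Hence $F$ and $F'$ have the same range.

**(M3)** For any open set $B$, the map $U$ localizes to a continuous map $C^\infty(F^{-1}B)\to C^\infty(F'^{-1}B)$. To define it near the preimage of a compact subset of $B$, take $U(\psi(F)u)$, where $\psi\in C_c^\infty(B)$ equals one near that subset. By (M2), the result does not depend on $\psi$. The localized map still intertwines the $L_j$ and all matched functions.

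### 3.3 From a Piece of the Wall to the Whole Domain

It is enough to understand $U$ on an arbitrarily small piece of the boundary.

**Lemma 3.** *Let $R$ be a linear map on polynomials that commutes with $\Delta$. Suppose that, on a nonempty open set $V\subset\Gamma'$, every polynomial $u$ satisfies*
$$
Ru=U(u|_\Gamma),\qquad \partial_{\nu'}Ru=U(\partial_\nu u).
$$
*Then $Tu=Ru$ throughout $D'$ for every polynomial $u$.*

*Proof.* By (1) and Lemma 2, every $v\in C^\infty(\overline{D'})$ satisfies
$$
\int_{D'}\nabla Tu\cdot\nabla v=-\int_{D'}(T\Delta u)\,v+\int_{\Gamma'}(U\partial_\nu u)\,v .
$$
By induction on the degree, we may assume that $T\Delta u=R\Delta u$. Then $Tu-Ru$ is harmonic in $D'$, and its trace and weak normal derivative vanish on $V$.

Its extension by zero across a small part of $V$ is therefore weakly harmonic, hence analytic. It vanishes near that part of $V$, and so on all of the connected set $D'$. $\square$

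If $R$ extends continuously to $C^\infty(\mathbb R^d)$, polynomial approximation gives $T(u|_D)=(Ru)|_{D'}$ for every smooth $u$. In particular,
$$
u=0\text{ on }D\quad\Longrightarrow\quad Ru=0\text{ on }D'. \tag{2}
$$

## 4 LEARNING THE DOMAIN

We now show that an intertwiner forces congruence. The argument depends on how many independent matched functions there are.

### 4.1 Matched Coordinates

In the first case, $T$ turns out to be a transplantation, the kind of operator used to build isospectral domains [Bérard, 1992]. Here Lemma 3 forces each of its pieces to be a global congruence.

**Lemma 4.** *Suppose that some $d-1$ matched functions have independent differentials at a point of $\Gamma$. Then, for smooth $u$,*
$$
Tu=\sum_b\lambda_b\,u\circ g_b ,
$$
*where the sum is finite and nonempty, the $\lambda_b$ are nonzero constants, and each $g_b$ is a rigid motion with $g_bD'=D$.*

*Proof.* Let $F$ be the tuple of these functions. Its range has nonempty interior and equals the range of $F'$. By Sard's theorem, it contains a common regular value.

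Over a small ball $B$ about that value, $F^{-1}B$ is a finite disjoint union of sheets $V_b$, each mapped diffeomorphically onto $B$. The same holds for $F'$. Fix a sheet $V\subset\Gamma'$ and put $\varphi_b=(F|_{V_b})^{-1}\circ F'$.

Every smooth function on $V_b$ is a function of $F$. Hence (M3) gives
$$
Uu=\sum_b\lambda_b\,u\circ\varphi_b\quad\text{on }V,\qquad \lambda_b=U1_{V_b},\qquad \sum_b\lambda_b=1 .
$$
Shrink $V$ to a connected open set on which each $\lambda_b$ is identically zero or nowhere zero. Discard the zero terms.

Taking $u$ to vanish on all sheets but one gives
$$
L_j'(\lambda_b\,u\circ\varphi_b)=\lambda_b\,(L_ju)\circ\varphi_b .
$$
The second-order terms for $j=0,1$ show that $\varphi_b$ preserves the metric and the shape operator. By Bonnet's theorem, it extends to a rigid motion $g_b$ that preserves normals. The first-order terms for $j=0$ give $\nabla\lambda_b=0$.

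Lemma 3 now applies to $Ru=\sum_b\lambda_b\,u\circ g_b$, which proves the formula for $T$.

The motions $g_b$ are distinct, so the points $g_bx$ are distinct for a dense set of $x\in D'$. If one of these points lay outside $\overline D$, a bump function supported near it would contradict (2). Hence $g_bD'\subset\overline D$, and Lemma 1 finishes the proof. $\square$

By (M1), Lemma 4 applies whenever $D$ satisfies (G).

### 4.2 Spherical Walls

Suppose that $H$ is locally constant. By (M2), $H'$ has finite range, so it is locally constant too. By Alexandrov's theorem, each domain is a ball with finitely many disjoint closed balls removed.

The outer sphere is the only component on which $H>0$. The two outer radii therefore agree. Center both outer spheres at the origin. Curvature says nothing about the positions of the holes, so we need another matched function.

Localize $U$ to the outer spheres, using (M3) with $F=H$. There it commutes with the spherical Laplacian. It thus sends each homogeneous harmonic polynomial $h$ to a homogeneous harmonic polynomial $\tilde h$ of the same degree.

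Every polynomial decomposes uniquely into terms $|x|^{2j}h$, so we can define
$$
R(|x|^{2j}h)=|x|^{2j}\tilde h .
$$
This map commutes with $\Delta$ and satisfies the hypotheses of Lemma 3 on the outer sphere. It also commutes with multiplication by $|x|^2$. Taking traces and approximating by polynomials proves the following result.

**Lemma 5.** *If $H$ is locally constant and both outer spheres are centered at the origin, then $T|x|^2=|x|^2$, and $|x|^2$ on $\Gamma$ is matched with $|x|^2$ on $\Gamma'$.*

If $|x|^2$ is also locally constant on $\Gamma$, then (M2) shows that $D$ and $D'$ are balls, or concentric shells, with the same radii. We call this the *concentric case*.

This settles $d=2$. Outside the concentric case, either $H$ or $|x|^2$ is matched and has a nonzero derivative somewhere, so Lemma 4 applies.

### 4.3 Bands of Revolution

Let $d=3$. Assume that we are not in the concentric case and that Lemma 4 does not apply. Any two matched functions then have dependent differentials everywhere on $\Gamma$. The same holds on $\Gamma'$, because their Gram determinant is matched.

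Put $f=H$ if $H$ is not locally constant, and $f=|x|^2$ otherwise. By Sard's theorem, the range of $f$ contains an open interval $I$ of common regular values of $f$ and $f'$. Each preimage of $I$ is a finite union of annuli foliated by closed level curves. We call these annuli *bands*, and use the value $y$ of $f$ or $f'$ as a coordinate.

On a band, put $\alpha=|\nabla f|^2$ and $e=\nabla f/\sqrt\alpha$. Let $\tau$ be a unit tangent to the level curves. In the frame $(e,\tau)$, write
$$
S=\begin{pmatrix}a&q\\ q&c\end{pmatrix},\qquad \nabla_\tau e=\gamma\tau .
$$

**Lemma 6.** *After shrinking $I$, every band is a surface of revolution whose parallels are the level curves. In the coordinates $(y,\theta)$, where $\theta$ is the rotation angle, its fundamental forms are determined by the functions $\alpha(y),a(y),c(y)$.*

*Proof.* Matched functions are constant along the level curves of a band. By (M1), this applies to $\alpha$, $a$, $a^2+q^2$ and $a+c$. So $\alpha,a,q,c$ depend only on $y$. In particular, the integral curves of $e$ are geodesics. Let $s$ denote arclength along them.

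First suppose that $f=H$. An open umbilic piece of surface has locally constant $H$, so no band contains one. We may therefore shrink $I$ until $(q,a-c)\ne(0,0)$ on every band. The Codazzi equation $(\nabla_eS)\tau=(\nabla_\tau S)e$ reads
$$
\partial_sq=-2\gamma q,\qquad \partial_sc=\gamma(a-c). \tag{3}
$$
Thus $\gamma$ also depends only on $y$.

Along a level curve parametrized by arclength,
$$
\dot\tau=-\gamma e-c\nu,\qquad \dot e=\gamma\tau-q\nu,\qquad \dot\nu=qe+c\tau .
$$
It follows that $\omega=q\tau-ce+\gamma\nu$ is constant along the curve. The curve is closed, so $\oint\omega\cdot\tau=0$, which gives $q=0$. Then $\ddot\tau=-(\gamma^2+c^2)\tau$, and the curve is a circle of radius
$$
\rho=(\gamma^2+c^2)^{-1/2}.
$$

Transport the angle $\theta$ from one such circle along the geodesics. The fundamental forms become
$$
\alpha^{-1}dy^2+\rho^2d\theta^2,\qquad a\,\alpha^{-1}dy^2+c\,\rho^2d\theta^2 . \tag{4}
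$$
By Bonnet's theorem, shifts of $\theta$ extend to rigid motions. They preserve the initial circle and its axis direction $\omega$, so they are rotations about that axis. Finally, (3) gives $\gamma=\sqrt\alpha\,\partial_yc/(a-c)$. Hence $\alpha,a,c$ determine (4).

Now suppose that $f=|x|^2$. Each band is then a zone of a sphere, on which $f$ is the restriction of an affine function. So (4) holds again, with the same formula for $\rho$. The Hessian of $f$ is a multiple of the metric, which gives $\gamma=\partial_y\alpha/(2\sqrt\alpha)$. $\square$

**The operator on a band.** Fix a band $V\subset\Gamma'$, and let $V_b$ be the bands of $\Gamma$. Shrink $I$ so that, for each $b$, the triples $(\alpha,a,c)$ of $V$ and $V_b$ either agree throughout $I$ or differ at every point of $I$.

A band of the second kind contributes nothing to $Uu$ on $V$. To see this, let $m$ be one of the matched functions $\alpha$, $\alpha a$, $H$, and write $m=m_b(y)$ on $V_b$. Then
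$$
(m'-m_b(y))\,U(u1_{V_b})=0 .
$$
At each point of $V$, the first factor is nonzero for some choice of $m$. We discard these bands.

For each remaining band, Lemma 6 and Bonnet's theorem give a rigid motion $g_b:V\to V_b$ that preserves coordinates and normals. On both bands,
$$
L_0=M-\rho^{-2}\partial_\theta^2,
$$
where $M$ is the same ordinary differential operator in $y$, with leading term $-\alpha\partial_y^2$.

For $\ell\in\mathbb Z$, let $w_\ell=U(e^{i\ell\theta}1_{V_b})|_V$. For every smooth $\phi(y)$, intertwining gives
$$
L_0(\phi w_\ell)=(M\phi+\ell^2\rho^{-2}\phi)\,w_\ell .
$$
The coefficient of $\partial_y\phi$ gives $\partial_yw_\ell=0$. What remains is $-\partial_\theta^2w_\ell=\ell^2w_\ell$.

Thus $w_\ell$ is a constant linear combination of $e^{i\ell\theta}$ and $e^{-i\ell\theta}$. By continuity of $U$, the coefficients grow at most polynomially in $\ell$. They define distributions $\mu_b^\pm$ on the circle such that, on $V$,
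$$
U(u1_{V_b})(y,\theta)=\int\kappa_b(\theta,\varphi)\,u(y,\varphi)\,d\varphi,
\qquad
\kappa_b(\theta,\varphi)=\mu_b^+(\varphi-\theta)+\mu_b^-(\varphi+\theta).
$$

**Extension to the domain.** Let $K\cong O(2)$ be the group of rigid motions that fix the axis of $V$ pointwise. Its elements $h_t^\pm$ act by $\theta\mapsto\pm\theta+t$. For $u\in C^\infty(\mathbb R^3)$, define
$$
Ru(x)=\sum_b\sum_\pm\big\langle\mu_b^\pm,\ t\mapsto u(g_bh_t^\pm x)\big\rangle . \tag{5}
$$
This operator is continuous, preserves polynomials and commutes with $\Delta$. All its motions preserve normals on the bands. Lemma 3 therefore gives $T=R$, and (2) holds.

The *line* of $h_t^\pm$ is the subset $\{\varphi=\pm\theta+t\}$ of the torus.

**Lemma 7.** *If the line of $h\in K$ lies in $\operatorname{supp}\kappa_b$, then $g_bhD'=D$.*

*Proof.* Put $g=g_bh$, and let $\tilde b\ne b$. The condition $gx\in g_{\tilde b}Kx$ says that $g_{\tilde b}^{-1}g$ preserves the height of $x$ along the axis and its distance from the axis. This is an algebraic condition on $x$. If it held identically, then $g_{\tilde b}^{-1}g\in K$, which would give $V_{\tilde b}=V_b$. So it holds only on a closed nowhere dense set.

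Take $x\in D'$ outside these finitely many sets and off the axis. Suppose that $gx\notin\overline D$. If $u$ is supported sufficiently close to $gx$, then only the terms with index $b$ contribute to (5) near $x$. By (2), their sum is zero there.

Restricting to the circle $Kx$, we find that $\kappa_b$ vanishes near a point of the line of $h$. This is a contradiction. Hence $gD'\subset\overline D$, and Lemma 1 applies. $\square$

It remains to find such a line. We have
$$
(\partial_\varphi\mp\partial_\theta)\kappa_b=2\,(\partial_t\mu_b^\pm)(\varphi\mp\theta).
$$
Consequently,
$$
t\in\operatorname{supp}\partial_t\mu_b^\pm\quad\Longrightarrow\quad\text{the line of }h_t^\pm\text{ lies in }\operatorname{supp}\kappa_b . \tag{6}
$$
If both derivatives vanish, then $\kappa_b$ is constant. So the support of every nonzero $\kappa_b$ contains a line. Some $\kappa_b$ is nonzero, because $U1=1$. By Lemma 7, $D$ and $D'$ are congruent.

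Together with Sections 4.1 and 4.2, this establishes the following statement.

**Theorem 4.** *Let $D,D'\subset\mathbb R^d$ be domains, and assume that $d\in\{2,3\}$ or that $D$ satisfies (G). If an intertwiner exists, then $D$ and $D'$ are congruent.*

Theorem 1 follows by Section 3.1.

### 4.4 Generic Domains

**Lemma 8.** *Condition (G) is open and dense in the $C^\infty$ topology on boundaries.*

*Proof.* Openness is immediate. For density, write the boundary as a graph near one point. The Jacobian determinant in (G) is a real-analytic function of the 4-jet of the graph at that point. Small changes of this jet can be realized by small local perturbations. It therefore suffices to find one jet at which the determinant is nonzero.

Choose a 3-jet with zero gradient for which $S$ has distinct eigenvalues and $w=\nabla H$ has a nonzero component along each eigenvector. The Laplacian maps quartic forms onto quadratic forms. So the fourth derivatives can be chosen to make $\operatorname{Hess}H=\lambda S$, for any $\lambda$.

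The gradients in (G) are then $w$ and $2\lambda S^{j+1}w+z_j$, where the $z_j$ depend only on the 3-jet. Their determinant is a polynomial in $\lambda$ with leading coefficient
$$
2^{d-2}\det(w,Sw,\dots,S^{d-2}w).
$$
This is nonzero by the Vandermonde formula. $\square$

## 5 LOCALIZATION

Let $G$ be the compact group of rigid motions that preserve $D$. Points in one orbit of $G$ generate the same duration law. We show that this is the only ambiguity.

*Proof of Theorem 2.* A rigid motion preserves duration laws. Conversely, if $p_x^D=p_{x'}^{D'}$, then word frequencies give $f_D=f_{D'}$. By Theorem 1, we may assume that $D'=D$. We must prove that $x'\in Gx$.

The functions $A_w1$ agree at $x$ and $x'$. Since $A_\sharp+A_\perp=e^{\Delta_{\rm Neu}}$ has a continuous kernel, $e^{\Delta_{\rm Neu}}v$ agrees at these points for every $v\in\mathcal C$.

The space $\mathcal C$ is invariant under this compact self-adjoint operator, so it is spanned by Neumann eigenfunctions. Each of these eigenfunctions agrees at $x$ and $x'$. The same then holds for $e^{t\Delta_{\rm Neu}}v$, for all $t>0$. Letting $t\to0$ gives
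$$
v(x)=v(x')\qquad\text{for all }v\in\mathcal C\cap C(\overline D). \tag{7}
$$

Let $T$ be the orthogonal projection onto $\mathcal C$. It is an intertwiner, and its range consists of $G$-invariant functions. In the concentric case, Lemma 5 shows that the squared distance to the center lies in $\mathcal C$, so (7) finishes the proof.

In the other cases, we claim that, for smooth $u$ and every $z\in D$, the value $Tu(z)$ depends only on $u$ near the orbit $Gz$. If Lemma 4 applies, this is immediate.

Otherwise $T$ has the form (5). Consider a nonzero $\kappa_b$. Section 4.3 gives $h\in K$ with $g_bh\in G$. Changing the angular coordinate on $V_b$, we may assume that $g_b\in G$.

If $G$ contains every rotation in $K$, then it contains $K$, and the claim holds for this term. If not, its rotations in $K$ have angles $(2\pi/m)\mathbb Z$ for some $m\ge1$. Its reflections in $K$, if there are any, have parameters in a single coset of this group.

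The range of $T$ is $G$-invariant, so $w_\ell=0$ unless $m$ divides $\ell$. Hence $\mu_b^+$ and $\mu_b^-$ are $2\pi/m$-periodic. By (6) and Lemma 7, their derivatives are supported on parameters of elements of $G$. Each $\mu_b^\pm$ therefore equals a single constant away from those parameters.

The two constants sum to zero. Otherwise $\kappa_b$ would have full support, and Lemma 7 would give $K\subset G$. Thus $\kappa_b(\theta,\cdot)$ is supported on the orbit of $\theta$ under $G\cap K$. This proves the claim off the axis. On the axis, the term is a multiple of $u(g_bz)$, so the claim holds there too.

If $x'\notin Gx$, choose a smooth $u$ equal to one near $Gx$ and zero near $Gx'$. Then $Tu(x)=T1(x)=1$ and $Tu(x')=0$, contradicting (7). $\square$

## 6 INDISTINGUISHABLE DOMAINS

The counterexamples use the inequivalent Clifford systems behind the isoparametric hypersurfaces of Ferus *et al.* [1981] and the foliations of Radeschi [2014]. The decomposition of polynomials below is in the spirit of Lytchak and Radeschi [2018].

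*Proof of Theorem 3.* Identify $\mathbb R^8$ with pairs of quaternions. Put $E_0(p,q)=(p,-q)$. Let $E_1,\dots,E_4$ be the maps $(p,q)\mapsto(uq,\bar up)$ for $u=1,\mathbf i,\mathbf j,\mathbf k$. These five matrices are symmetric and traceless, and
$$
E_aE_b+E_bE_a=2\delta_{ab}I,\qquad E_0E_1E_2E_3E_4=-I .
$$

Let $k=\lfloor d/8\rfloor$, and write $x=(y,z)\in\mathbb R^{8k}\times\mathbb R^{d-8k}$. For an integer $0\le j\le k/2$, let $P_a$ be block diagonal, with $k-j$ blocks $E_a$, then $j$ blocks $-E_a$, and a zero block acting on $z$. Put $Q_a(x)=\langle P_ax,x\rangle$ and
$$
D_j=\{x:\ |x|^{10}+\varepsilon\,Q_0Q_1Q_2Q_3Q_4<1\}.
$$
For small $\varepsilon>0$, the defining polynomial is positive and has positive definite Hessian away from the origin. So each $D_j$ is a strictly convex domain with real-analytic boundary. There are $\lfloor d/16\rfloor+1$ of them.

*The domains are not congruent.* Each is symmetric about the origin, so any congruence between two of them is linear. By homogeneity, it matches their defining polynomials, and hence the products $Q_0\cdots Q_4$.

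Each $Q_a$ has rank at least three and is therefore irreducible. By unique factorization, the congruence matches the two lists of matrices $P_a$, up to order and scalar factors. The factors are $\pm1$, since the matrices have operator norm one. As the matrices anticommute, the number
$$
|\operatorname{tr}(P_0P_1P_2P_3P_4)|=8(k-2j)
$$
is preserved. This number determines $j$.

*The contact sets have the same law.* Let $\pi=(|y|^2,|z|^2,Q_0,\dots,Q_4)$. The nonzero inner products between the gradients of its components are
$$
|\nabla Q_a|^2=\big|\nabla|y|^2\big|^2=4|y|^2,\qquad
\nabla|y|^2\cdot\nabla Q_a=4Q_a,\qquad
\big|\nabla|z|^2\big|^2=4|z|^2 .
$$
Their Laplacians are $\Delta Q_a=0$, $\Delta|y|^2=16k$ and $\Delta|z|^2=2(d-8k)$. Hence the algebra $\mathcal P$ of polynomials in $\pi$ is closed under $\Delta$ and under inner products of gradients. The formulas for these operations do not depend on $j$.

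Let $\mathbb E$ denote expectation under the standard Gaussian measure on $\mathbb R^d$. A homogeneous polynomial $u$ satisfies $(\deg u)\,\mathbb Eu=\mathbb E\Delta u$. So the moments of $\pi$ do not depend on $j$. Since $\pi$ has a finite exponential moment, its law does not depend on $j$ either, and $\mathcal P$ is dense among the square-integrable functions of $\pi$. The Gaussian density is a function of $\pi$. Thus the image of Lebesgue measure under $\pi$ is also independent of $j$.

The operator $\mathcal L=\Delta-x\cdot\nabla$ preserves $\mathcal P$. It is diagonalizable on polynomials, with finite-dimensional eigenspaces that are orthogonal for $\mathbb E$. Every polynomial therefore splits as $u+v$, where $u\in\mathcal P$ and $v$ is a polynomial orthogonal to $\mathcal P$.

For any such $v$ and any $u,w\in\mathcal P$, integration by parts gives
$$
\mathbb E[w\,\nabla u\cdot\nabla v]=-\mathbb E\big[v\,(w\mathcal Lu+\nabla w\cdot\nabla u)\big]=0 .
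$$
So both $uv$ and $\nabla u\cdot\nabla v$ are orthogonal to every bounded function of $\pi$. One such function is $1_{D_j}e^{|x|^2/2}$, and therefore
$$
\int_{D_j}uv=\int_{D_j}\nabla u\cdot\nabla v=0 .
$$

Polynomials are dense in $W^1(D_j)$. It follows that the Neumann form splits, and the Neumann semigroup preserves the functions of $\pi$. On these functions it is the semigroup of the closure of the form $\int_{D_j}|\nabla u|^2$, $u\in\mathcal P$. Written in the variable $\pi$, this form and the $L^2$ inner product are independent of $j$.

The stationary processes $\pi(X_t)$ thus have the same finite-dimensional distributions for all $j$. Their paths are continuous, so they have the same law. Contact with the boundary is given by the same equation in $\pi$ for every $j$, which proves the theorem. $\square$

## 7 DISCUSSION

Bacon *et al.* [2015] presented duration models as a cheap simplification of a full model of the environment. For a Brownian agent in a smooth room of dimension two or three, the simplification loses only the choice of Euclidean coordinates. The model determines the room, including any obstacles, and its predictive states $p_x^D$ correspond exactly to positions modulo symmetry. Theorem 3 shows that this cannot follow from a dimension-free principle about predictive representations.

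Theorem 4 also has a purely spectral reading. Suppose that one unitary operator carries both the Dirichlet and the Neumann Laplacian of a smooth domain in $\mathbb R^2$ or $\mathbb R^3$ to those of another. It preserves the constants, so a multiple of it is an intertwiner, and the domains are congruent. In these dimensions, the pair of operators determines a smooth Euclidean domain without a genericity assumption of the kind used by Belishev [2013].

Several questions remain open. We do not know whether every smooth domain is determined when $4\le d\le15$. The proof uses smoothness, so it does not cover polygons. Finally, we give no bound on the number of bumps needed for an approximate map, and no efficient reconstruction algorithm.

## References

A. D. Alexandrov. A characteristic property of spheres. *Annali di Matematica Pura ed Applicata*, 1962.

W. Arendt. Does diffusion determine the body? *Journal für die reine und angewandte Mathematik*, 2002.

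P.-L. Bacon, B. Balle, and D. Precup. Learning and planning with timing information in Markov decision processes. *Uncertainty in Artificial Intelligence (UAI)*, 2015.

M. I. Belishev. A unitary invariant of a semi-bounded operator in reconstruction of manifolds. *Journal of Operator Theory*, 2013.

M. I. Belishev and Y. V. Kurylev. To the reconstruction of a Riemannian manifold via its spectral data (BC-method). *Communications in Partial Differential Equations*, 1992.

I. Benjamini, G. Kozma, L. Lovász, D. Romik, and G. Tardos. Waiting for a bat to fly by (in polynomial time). *Combinatorics, Probability and Computing*, 2006.

P. Bérard. Transplantation et isospectralité I. *Mathematische Annalen*, 1992.

L. H. Erickson, J. Knuth, J. M. O'Kane, and S. M. LaValle. Probabilistic localization with a blind robot. *International Conference on Robotics and Automation (ICRA)*, 2008.

D. Ferus, H. Karcher, and H.-F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Mathematische Zeitschrift*, 1981.

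C. Gordon, D. Webb, and S. Wolpert. Isospectral plane domains and surfaces via Riemannian orbifolds. *Inventiones Mathematicae*, 1992.

R. Gross. Brownian motion can feel the shape of a drum. arXiv:2011.14153, 2020.

M. Kac. Can one hear the shape of a drum? *American Mathematical Monthly*, 1966.

C. A. Kratz and J. J. Langford. Exit times for Brownian motion and location detection. arXiv:2609.00209, 2026.

J. M. Lee and G. Uhlmann. Determining anisotropic real-analytic conductivities by boundary measurements. *Communications on Pure and Applied Mathematics*, 1989.

A. Lytchak and M. Radeschi. Algebraic nature of singular Riemannian foliations in spheres. *Journal für die reine und angewandte Mathematik*, 2018.

M. Radeschi. Clifford algebras and new singular Riemannian foliations in spheres. *Geometric and Functional Analysis*, 2014.
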